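# Logarithmically Many Learners Can Break the Full Conformalized Super Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conformalized Super Learner (CSL) merges the conformal prediction sets of $K$ learners by a majority vote whose weights minimize the $V$-fold cross-validated squared error. Its split version covers with probability at least $1-2\alpha$. For its full version, which reuses the data, this guarantee was obtained asymptotically, under training-conditional validity of every learner. We study how large a library can be when that condition is dropped. For every $V$, and every distribution with non-atomic covariates and a square-integrable response, we construct $\frac12\log_2V+O(1)$ symmetric, consistent learners for which the limiting coverage is below any prescribed positive level. The $O(1)$ term depends only on that level and on $\alpha$. The constant $\frac12$ is optimal for i.i.d. data and deterministic symmetric learners whose cross-validation fits read the training data to a fixed precision. In that class, for fixed $\alpha\le1/2$ and $K\ge5$, the worst-case limiting loss of coverage relative to the split guarantee is $\min\{1,2^K/\sqrt V\}$, up to a factor of order $K^2$. When the out-of-sample predictions are fixed functions, the threshold is $\frac12\log_2n$ learners for a sample of size $n$, whatever the folds and with no precision assumption.

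## 1 Introduction

Users of the Super Learner (SL) are usually encouraged to supply a rich library of candidates. The method is a form of stacking (Wolpert, 1992; Breiman, 1996) that chooses a convex combination of learners by cross-validation, and its oracle inequalities charge little for each additional learner (van der Laan et al., 2007). It is natural to hope for the same tolerance when the SL weights are used to build prediction sets.

Conformal prediction (CP; Vovk et al., 2022) gives each learner a set with marginal coverage $1-\alpha$. Cherubin (2019) and Gasparin and Ramdas (2024) combine such sets by majority vote, which retains coverage $1-2\alpha$ for fixed weights. Huang et al. (2026) allow estimated weights, provided the sets remain valid given the data used to estimate them. For pretrained models, Yang and Kuchibhotla (2025) show that selecting among $K$ candidates on the calibration data costs at most order $\sqrt{\log K/n}$ in coverage, and Liang et al. (2026) remove this cost by modifying the procedure. Wu et al. (2026) introduce the CSL, which votes with the SL weights. They prove finite-sample guarantees for the Split-CSL. For the Full-CSL, their general guarantee is asymptotic and assumes training-conditional validity of the base sets. That property is available under stability conditions (Liang and Barber, 2023; Amann, 2025), but Bian and Barber (2023) show that it can fail for full CP. Their example keeps its marginal coverage. It does not tell us whether cross-validation can detect, and then favor, the learner that is about to fail.

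We show that a very small library lets the SL do this. With five folds and $\alpha=0.1$, sixteen consistent learners can make the coverage of the Full-CSL tend to zero. Adding folds helps little, since one more learner offsets a fourfold increase in $V$. We prove a matching guarantee for symmetric learners whose cross-validation fits use the training data to a fixed precision, which includes all deterministic symmetric learners on discrete data. In this class the critical library size is $(\frac12+o(1))\log_2V$. The exponential dependence on $K$ comes from the convex weights: selecting the learner with the smallest cross-validated risk loses at most $8K^2/\sqrt V$ in the limit. We also find a sharp threshold, $(\frac12+o(1))\log_2n$, for learners whose out-of-sample predictions do not depend on the training data.

The examples draw on several earlier ideas. The use of a modular sum to make a full conformal set fail is due to Bian and Barber (2023). Exponentially long paths in linear and quadratic programming are known from Klee and Minty (1972) and Murty (1978), and in statistical learning from Gärtner et al. (2012) and Mairal and Yu (2012). Our path uses the iterated tent map, as in Telgarsky (2016), and the fact that a quadratic program can compute a positive part (Amos and Kolter, 2017). The upper bounds use the asymptotic Gotsman–Linial inequality, proved in a recent preprint (OpenAI, 2026) that sharpens Kane (2014). The lower bounds do not depend on that result.

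Section 2 describes the procedure, and Section 3 states the results. Section 4 illustrates the construction, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 The Full Conformalized Super Learner

### 2.1 Super Learner weights

Let $\mathcal D_n=(Z_1,\dots,Z_n)$ be the sample, with $Z_i=(X_i,Y_i)$, Euclidean covariates and real responses. Let $(X,Y)=Z_{n+1}$ be the test pair. We take $n=Vm$ and divide the sample into folds $\mathcal I_1,\dots,\mathcal I_V$ of size $m$. Write $\widehat f_k^{(-v)}$ for learner $k$ trained without fold $v$. On the simplex $\Delta^{K-1}$, the cross-validated risk is

$$
R_n(\mathbf w)=\frac1n\sum_{v=1}^V\sum_{i\in\mathcal I_v}\Big\{Y_i-\sum_{k=1}^Kw_k\widehat f_k^{(-v)}(X_i)\Big\}^2=\mathbf w^\top G_n\mathbf w ,
$$

where $G_n$ is the Gram matrix of the held-out residuals, divided by $n$. The SL weight vector $\widehat{\mathbf w}_n$ minimizes $R_n$ over $\Delta^{K-1}$. Among several minimizers we take the one of smallest Euclidean norm. The lower bounds hold for any choice.

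### 2.2 Full conformal prediction

Fix $\alpha\in(0,1)$. For a candidate response $y$, learner $k$ is refitted on $\mathcal D_n$ together with $(X,y)$, and all $n+1$ points receive a non-conformity score. The set $\mathcal C_k$ contains $y$ if the score of $(X,y)$ is at most the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the other $n$ scores. This threshold is $+\infty$ if the rank exceeds $n$. Our examples use absolute residuals, while the upper bounds allow any symmetric scores.

Wu et al. (2026) compute $\mathcal C_k$ on a grid and take its convex hull. We disregard the grid. Hulls can only increase coverage, and the sets in our examples are already intervals, so the results hold with or without them.

### 2.3 Aggregation and excess miscoverage

The Full-CSL set is

$$
\mathcal C_{\rm comb}=\Big\{y:\sum_{k=1}^K\widehat w_{n,k}\mathbf 1_{\{y\in\mathcal C_k\}}>\tfrac12\Big\}.
$$

A learner is *dominant* if its weight exceeds $1/2$, in which case $\mathcal C_{\rm comb}$ is its set. Let $\Omega_n$ be the event that a dominant learner exists, and define the *excess miscoverage*

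$$
\Gamma_n=\Pr(Y\notin\mathcal C_{\rm comb})-\alpha-\alpha\Pr(\Omega_n^C).
$$

For the Split-CSL, the corresponding quantity is never positive (Wu et al., 2026, Theorem 3.2(b)). The coverage of the Full-CSL is always at least $1-2\alpha-\Gamma_n$.

## 3 Library size and marginal validity

The general guarantee of Wu et al. (2026, Theorem 3.3(a)) for the Full-CSL rests on their condition A1$^\star$. It requires $\Pr(Y\notin\mathcal C_k\mid\mathcal D_n)\le\alpha+o_p(1)$ for every $k$. Their weaker condition A1 requires only asymptotic marginal validity of each set. Their condition A2 requires the weights to approach the set of minimizers of the population risk. Our results use three conditions.

- **B0.** The pairs $Z_1,\dots,Z_{n+1}$ are i.i.d. with law $P$. The folds are uniformly random and independent of the data. At every sample size, the learners and scores are deterministic, measurable and symmetric in the training observations.

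- **B1.** *(Fixed precision.)* There is a measurable map $\kappa$ with countable range, not depending on $n$, such that, almost surely, each held-out prediction $\widehat f_k^{(-v)}(X_i)$ equals a function $\Phi_k$ of $X_i$ and the multiset $\{\kappa(Z_l):l\notin\mathcal I_v\}$.

- **B2.** *(Fixed out-of-sample predictions.)* There are non-random functions $f_1,\dots,f_K$, possibly depending on $n$, such that $\widehat f_k^{(-v)}(X_i)=f_k(X_i)$ almost surely for $i\in\mathcal I_v$.

Under B0, condition B1 is automatic if $P$ is discrete. For arbitrary $P$, it holds if the learners round their training data before using them. It imposes no stability. Under B2 the weights do not depend on the folds, so $V$ may be any integer from $2$ to $n$, with folds of any sizes.

Our main result shows that A1$^\star$ cannot be replaced by A1 and A2, even for small libraries of consistent learners.

**Theorem 3.1 (Loss of coverage).** *Let $P$ have a non-atomic covariate distribution and $\mathbb EY^2<\infty$. Fix integers $V\ge2$, $J\ge2$ and $K\ge J+3$, and let $\varepsilon>0$. There is a library of $K$ learners, depending on $P$ but not on $n$, that satisfies B0, B1, A1 and A2. Its predictions away from the training covariates converge uniformly to the regression function, $\Pr(\Omega_n)\to1$, and the following statements hold.*

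*(a) **Logarithmic library.** If $K\ge J+2+\log_2V$, then*

$$
\limsup_{n\to\infty}\Pr(Y\in\mathcal C_{\rm comb})\le(1-J\alpha)_++\varepsilon .
$$

*If also $J\alpha>1$, the coverage tends to zero.*

*(b) **Critical library.** If $K\ge J+3+t+\frac12\log_2V$ for some $t\ge0$, then*

$$
\limsup_{n\to\infty}\Pr(Y\in\mathcal C_{\rm comb})\le(1-J\alpha)_++2\exp(-2\cdot4^t)+\varepsilon .
$$

*(c) **Small library.** If $J=2$ and $\alpha\le1/2$, then*

$$
\liminf_{n\to\infty}\Gamma_n\ge\frac\alpha8\min\Big\{1,\frac{2^{K-5}}{\sqrt V}\Big\}.
$$

Since a dominant learner exists with probability tending to one, the coverage bounds also apply to the rule that selects the learner with the largest weight.

The next theorem shows that the ratio $2^K/\sqrt V$ is the right one under B1. Let $\mu(z)=P\{z':\kappa(z')=\kappa(z)\}$ and

$$
\rho_m=\mathbb E\min\big[1,\{m\mu(Z_1)\}^{-1/2}\big].
$$

By dominated convergence, $\rho_m\to0$. If $\kappa$ takes $q$ values, then $\rho_m\le\sqrt{q/m}$ by the Cauchy–Schwarz inequality.

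**Theorem 3.2 (Validity at fixed precision).** *Assume B0 and B1, with $V\ge2$ and $m\ge4V$.*

*(a) **Convex weights.** The Full-CSL satisfies*

$$
\Gamma_n\le\frac{40K^22^K}{\sqrt V}+8V^2\rho_m .
$$

*(b) **Selection by risk.** If $\widehat k$ is the first learner with the smallest cross-validated risk, then*

$$
\Pr(Y\notin\mathcal C_{\widehat k})\le\alpha+\frac{8K^2}{\sqrt V}+8V^2\rho_m .
$$

Let $\Gamma(K,V)$ be the supremum of $\limsup_n\Gamma_n$ over distributions and libraries satisfying B0 and B1. For $\alpha\le1/2$ and $K\ge5$, the two theorems give

$$
\frac\alpha8\min\Big\{1,\frac{2^{K-5}}{\sqrt V}\Big\}\le\Gamma(K,V)\le\frac{40K^22^K}{\sqrt V}. \tag{1}
$$

For each fixed $K\ge5$, the exact order is therefore $V^{-1/2}$. Now let $K$ grow with $V$, taking the limit in $n$ first. If $K\le(\frac12-\delta)\log_2V$ for some $\delta>0$, every library in this class has limiting coverage at least $1-2\alpha-o(1)$. If $K-\frac12\log_2V\to\infty$, the worst-case limiting coverage tends to zero, by Theorem 3.1(b). Selection by risk, in contrast, keeps limiting coverage $1-\alpha-o(1)$ whenever $K=o(V^{1/4})$.

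The cross-validation fits in Theorem 3.1 change when a training point changes. Removing that dependence entirely still leaves a logarithmic threshold. Let $\mathcal D_n'$ be $\mathcal D_n$ with $Z_1$ replaced by an independent copy. Let $\Xi_n$ be the event that this replacement creates, removes or changes the dominant learner.

**Theorem 3.3 (Fixed out-of-sample predictions).**

*(a) **Above the threshold.** Let $P$ have a non-atomic covariate distribution, and let $K_n-\frac12\log_2n\to\infty$. There are libraries of $K_n$ learners, depending on $P$ and $n$ and satisfying B0 and B2, such that, for any folds,*

$$
\Pr(Y\in\mathcal C_{\rm comb})\to0,\qquad \Pr(\Omega_n)\to1,\qquad\liminf_{n\to\infty}\Pr(\Xi_n)\ge1-\alpha .
$$

*(b) **Below the threshold.** Under B0 and B2, for every $P$ and $n$,*

$$
\Gamma_n\le\frac{20K^22^K}{\sqrt n},\qquad \Pr(\Xi_n)\le\frac{40K^22^K}{\sqrt n}.
$$

Part (b) needs no moment, margin or eigenvalue condition. The statements about $\Xi_n$ involve only the functions $f_1,\dots,f_K$. They therefore also describe the weights of the Split-CSL, with $n$ its training size, although its coverage is unaffected.

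## 4 Illustration

Give each observation a label $h(X_i)$ that is uniform modulo a prime $M$, and let $H$ be the sum of the labels. Following Bian and Barber (2023), a learner can be made to fail whenever $H$ falls in a chosen set containing less than a fraction $\alpha$ of the residues. If $J>1/\alpha$ learners divide the residues among themselves, one of them fails on almost every sample. The task is to make that learner dominant.

No cross-validation fit can compute $H$, since each misses a fold. However, the fit for fold $v$ can compute the residue $\theta_v$ of its own training labels, and

$$
S=\theta_1+\dots+\theta_V\equiv(V-1)H\pmod M .
$$

Pooling the fold losses reveals $S$ as an ordinary integer. Its typical range covers order $\sqrt V$ periods, so the weights must oscillate that many times to recover its residue. A non-negativity constraint on one weight can reflect an interval about its midpoint, and $p$ successive reflections produce $2^{p-1}$ periods. This is why $\frac12\log_2V$ auxiliary learners suffice, up to an additive constant. Table 1 lists some of the resulting library sizes.

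| Limiting coverage | $V=5$ | $V=10$ | $V=100$ | $V=10^4$ |
|---|---|---|---|---|
| at most $0.701$ | 8 | 9 | 11 | 14 |
| at most $0.001$ | 16 | 16 | 18 | 21 |
| zero | 16 | 17 | 20 | 27 |

**Table 1: Sufficient numbers of learners at $\alpha=0.1$.** The rows follow from Theorem 3.1 with $J=3$, $10$ and $11$, using part (a), or part (b) with $t=1$.

## 5 Discussion

Without a condition such as A1$^\star$, the guarantee of the Split-CSL does not extend to the Full-CSL for any fixed number of folds. Observing a dominant learner gives no reassurance, since one is present in all our examples. Any distribution-free bound $\limsup_n\Gamma_n\le C(K)V^{-a}$ with $a>0$ must have $C(K)$ exponential in $K$. This conclusion follows from Theorem 3.1 alone, so it holds whether or not B1 is imposed.

The examples are adversarial. They use widely separated scales, and the learners behave differently at training covariates and at new ones. They limit what can be proved from symmetry, consistency or out-of-sample stability. They are not evidence that the standard libraries of Wu et al. (2026) under-cover.

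The upper bounds have two limitations. First, a factor of order $K^2$ separates the two sides of (1), so the critical library size is located only to within $O(\log\log V)$. Second, Theorem 3.2 uses B1, and its remainder decreases slowly when $\kappa$ has many values. We have not proved the rate in (1) for learners that use continuous training data to unlimited precision.

## Appendix

### Oscillating weights

Fix integers $J,p\ge2$. Put $K=J+p+1$, $L=2^{p-2}$, and $c_j=(j-\frac12)/J$ for $1\le j\le J$. Let $T(t)=2t-2(2t-1)_+$ be the tent map. By induction, its $p$-th iterate equals $2\operatorname{dist}(2^{p-1}t,\mathbb Z)$ on $[0,1]$ and is negative elsewhere. Hence $\Lambda(\tau)=T^p\{\frac12+\tau/(2L)\}$ satisfies

$$
\Lambda(\tau)=2\operatorname{dist}(\tau,\mathbb Z)\quad\text{if }|\tau|\le L,\qquad \Lambda(\tau)<0\quad\text{if }|\tau|>L. \tag{2}
$$

Call $\tau$ *regular* if $\Lambda(\tau)\notin\{1/J,\dots,(J-1)/J\}$. In that case, let $j(\tau)$ be the index of the unique $c_j$ nearest to $\Lambda(\tau)$.

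**Lemma A.1.** *Let $\mathcal T$ be a finite set of regular numbers, and let $\mathcal N\subset(0,\infty)^{p+3}$ be finite. There are affine functions $\ell_0,\dots,\ell_{p+2}$ on $\Delta^{K-1}$ and $\gamma>0$ with the following property. For all $\tau\in\mathcal T$ and $\nu\in\mathcal N$, the function*

$$
Q_{\tau,\nu}(\mathbf w)=\nu_0\{\ell_0(\mathbf w)-\tau\}^2+\sum_{i=1}^{p+2}\nu_i\ell_i(\mathbf w)^2
$$

*exceeds its minimum over $\Delta^{K-1}$ by at least $\gamma$ wherever $w_{j(\tau)}\le1/2$.*

*Proof.* Write $\mathbf w=(w_1,\dots,w_J,\eta y_0,\dots,\eta y_p)$, where $\eta>0$ will be small. Define the affine functions

$$
\ell_0=\min\mathcal T+y_0,\qquad t_0=\tfrac12+\frac{\ell_0}{2L},\qquad t_i=2t_{i-1}-2y_i\quad(1\le i\le p),
$$

$$
\ell_i=y_i-(2t_{i-1}-1)\quad(1\le i\le p),\qquad \ell_{p+1}=\sum_{j\le J}c_jw_j-t_p,\qquad\ell_{p+2}=\sum_{j\le J}c_j^2w_j .
$$

Let $Q_0,\dots,Q_{p+2}$ be the summands of $Q_{\tau,\nu}$. We first minimize them in succession. Set $\mathcal W_{-1}=\Delta^{K-1}$ and $\mathcal W_i=\arg\min_{\mathcal W_{i-1}}Q_i$.

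Subject only to $y_i\ge0$, the first $p+1$ steps give $y_0=\tau-\min\mathcal T$ and $y_i=(2t_{i-1}-1)_+$. Thus $t_i=T(t_{i-1})$ and $t_p=\Lambda(\tau)$. These values do not depend on $\eta$. For small $\eta$ they are therefore feasible, and they leave mass $b=1-\eta\sum_iy_i>0$ for the first $J$ coordinates.

Regard $(w_j/b)_{j\le J}$ as a distribution on the grid $\{c_j\}$. Minimizing $Q_{p+1}$ fixes its mean at the point of $[c_1,c_J]$ nearest to $\Lambda(\tau)/b$. Suppose this mean lies in $[c_l,c_{l+1}]$. Minimizing $Q_{p+2}$ then minimizes the second moment. This forces the distribution onto $\{c_l,c_{l+1}\}$, because $(c-c_l)(c-c_{l+1})$ vanishes at these points and is positive elsewhere on the grid. As $\eta\to0$, it follows that

$$
w_{j(\tau)}\to1-J\,|\bar\Lambda-c_{j(\tau)}|>\tfrac12,
$$

where $\bar\Lambda$ is the point of $[c_1,c_J]$ nearest to $\Lambda(\tau)$. The inequality uses regularity. Since $\mathcal T$ is finite, we can fix $\eta$ so that $\mathcal W_{p+2}$ always lies in the relatively open set $O=\{w_{j(\tau)}>1/2\}$.

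We now replace successive minimization by a single weighted sum. Put $\lambda_{p+2}=1$. Suppose all minimizers of $Q_{>i}=\sum_{l>i}\lambda_lQ_l$ over $\mathcal W_i$ lie in $O$. As $\lambda\to\infty$, every limit point of minimizers of $\lambda Q_i+Q_{>i}$ over the compact set $\mathcal W_{i-1}$ belongs to $\mathcal W_i$ and minimizes $Q_{>i}$ there. All these minimizers therefore lie in $O$ once $\lambda$ is large. Choose one $\lambda_i>0$ that works for the finitely many pairs $(\tau,\nu)$.

By downward induction, all minimizers of $\sum_i\lambda_iQ_i$ over the simplex lie in $O$. Replace $\ell_i$ by $(\lambda_i/\lambda_0)^{1/2}\ell_i$ for $i\ge1$. Compactness of the complement of $O$, and finiteness of $\mathcal T\times\mathcal N$, give the gap $\gamma$. $\square$

Let $M>J$ be an odd prime. For an integer $s$, we have $2\operatorname{dist}(s/M,\mathbb Z)=2r/M$ with $0\le r<M/2$. This cannot equal $l/J$ with $1\le l<J$, since $M$ would then divide $r$ and force $r=0$. Thus $s/M$ is regular.

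Let $\mathcal R_j$ be the set of residues $s$ modulo $M$ for which $c_j$ is nearest to $2\operatorname{dist}(s/M,\mathbb Z)$. These sets partition the residues, and $\big||\mathcal R_j|-M/J\big|\le2$. Membership of an integer in a set of residues is understood modulo $M$. By (2),

$$
j(s/M)=j\ \text{ if }|s|\le LM\text{ and }s\in\mathcal R_j,\qquad j(s/M)=1\ \text{ if }|s|>LM. \tag{3}
$$

### Proof of Theorem 3.1

**The library.** Put $p=K-J-1$, so that $L=2^{K-J-3}$. Let $M>\max(V,J)$ be a prime, to be chosen large, and let $\mathcal H=\{-(M-1)/2,\dots,(M-1)/2\}$. Choose $\mathcal F_j\subseteq\mathcal R_j$ of size $\min\{|\mathcal R_j|,\lceil\alpha M\rceil-1\}$. Then $|\mathcal F_j|<\alpha M$, and $|\mathcal F_j|/M\to\min(1/J,\alpha)$ as $M\to\infty$.

Since the covariate distribution is non-atomic, there is a function $h$ with $h(X)$ uniform on $\mathcal H$. There is also a partition $\mathcal X_0,\dots,\mathcal X_{p+2}$ of the covariate space into sets of equal probability. Apply Lemma A.1 with $\mathcal T=\{s/M:s\in\mathbb Z,\ |s|\le VM/2\}$ and $\mathcal N=\{\mathbf 1\}$. With $\mathbf e_k$ the $k$-th vertex of the simplex, define

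$$
\psi_k(x;\tau)=\{\ell_0(\mathbf e_k)-\tau\}\mathbf 1_{\mathcal X_0}(x)+\sum_{l=1}^{p+2}\ell_l(\mathbf e_k)\mathbf 1_{\mathcal X_l}(x). \tag{4}
$$

Let $f^*(x)=\mathbb E(Y\mid X=x)$. For a training sample $\mathcal D$ of size $N$, let $H(\mathcal D)$ be the sum of $h$ over its covariates, and let $\theta(\mathcal D)\in\mathcal H$ be congruent to $H(\mathcal D)$. Say that learner $k\le J$ *marks* $x$ if $x$ is a covariate of $\mathcal D$ and

$$
(V-1)\{H(\mathcal D)-h(x)\}\in\mathcal F_k .
$$

The other learners mark nothing. Learner $k$ predicts

$$
\widehat f_k(x)=f^*(x)+N^{-1/4}\psi_k\{x;V\theta(\mathcal D)/M\}+N\,\mathbf 1_{\{k\text{ marks }x\}} .
$$

These learners are deterministic and symmetric, so A1 holds. Away from the training covariates, they differ from $f^*$ by $O(N^{-1/4})$ uniformly. Their population risk is thus constant on the simplex, and A2 holds. The covariates are almost surely distinct, so no held-out covariate is marked. Hence B1 holds with $\kappa(x,y)=h(x)$.

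**The weights.** Let $H=H(\mathcal D_n)$, and let $H_v$ be the sum of $h$ over fold $v$. Let $\theta_v\in\mathcal H$ be congruent to $H-H_v$, and put $S=\sum_v\theta_v$. The $H_v$ are independent and uniform modulo $M$. The linear map $(H_v)_v\mapsto(H-H_v)_v$ has determinant $\pm(V-1)$, so it is invertible modulo $M$. Therefore

$$
\theta_1,\dots,\theta_V\text{ are i.i.d. uniform on }\mathcal H,\qquad S\equiv(V-1)H\pmod M. \tag{5}
$$

Put $\xi_i=Y_i-f^*(X_i)$ and $N=n-m$. Within each fold, the proportion of covariates in $\mathcal X_l$ tends in probability to $1/(p+3)$, and $\sum_{i\in\mathcal I_v}\xi_i\mathbf 1_{\mathcal X_l}(X_i)=O_p(\sqrt n)$. Expanding the square gives, uniformly in $\mathbf w$,

$$
(p+3)\sqrt N\Big\{R_n(\mathbf w)-\frac1n\sum_i\xi_i^2\Big\}
=\frac1V\sum_v\Big\{\ell_0(\mathbf w)-\frac{V\theta_v}M\Big\}^2+\sum_{l=1}^{p+2}\ell_l(\mathbf w)^2+o_p(1).
$$

The right-hand side is $Q_{S/M,\mathbf 1}(\mathbf w)+o_p(1)$ plus a term free of $\mathbf w$. By Lemma A.1, learner $j(S/M)$ is dominant with probability tending to one.

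**The sets.** The fit on the augmented sample does not depend on the candidate response. Hence $\mathcal C_j$ is an interval centered at the fitted value at $X$. Its radius is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest training score.

Learner $j$ marks $X_i$ exactly when $h(X_i)$ lies in a certain random set of $|\mathcal F_j|$ residues, the same set for all $i$. The empirical frequency of every residue tends to $1/M$. The marked proportion therefore tends in probability to $|\mathcal F_j|/M<\alpha$. With probability tending to one, the radius is then at most the largest unmarked score, which is at most $\max_i|\xi_i|+O(1)=O_p(\sqrt n)$.

By (5), the test covariate is marked exactly when $S\in\mathcal F_j$. In that case the center is at distance $n+O_p(1)$ from $Y$. Consequently,

$$
\liminf_{n\to\infty}\Pr(Y\notin\mathcal C_{\rm comb})\ge\Pr\big(S\in\mathcal F_{j(S/M)}\big), \tag{6}
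$$

where the right-hand side does not depend on $n$.

**Parts (a) and (b).** The sum $S$ is uniform modulo $M$. By (3), the right-hand side of (6) is at least

$$
\frac1M\sum_{j=1}^J|\mathcal F_j|-\Pr(|S|>LM).
$$

For large $M$, the first term is at least $\min(1,J\alpha)-\varepsilon$, and it equals one if $J\alpha>1$. In part (a), $2L\ge V$, so the second term is zero. In part (b), $L\ge2^t\sqrt V$, and Hoeffding's inequality gives

$$
\Pr(|S|>LM)\le2\exp(-2L^2/V)\le2\exp(-2\cdot4^t).
$$

**Part (c).** For a residue $r$, let $\pi(r)=M\Pr(S\equiv r,\ |S|\le LM)$. We claim that

$$
\pi(r)\ge\tfrac17\min\{1,L/\sqrt V\}. \tag{7}
$$

The law of $S$ is a convolution of centered discrete uniform laws, so it is symmetric and unimodal. We may assume $0\le r<M/2$.

For $s\equiv r$ with $s>LM$, unimodality gives $M\Pr(S=s)\le\Pr(s-M<S\le s)$. These terms sum to at most $\Pr(S>0)$. For $s\equiv r$ with $s<-LM$, it gives $M\Pr(S=s)\le\Pr(s\le S<s+M)$, where $s+M\le r-LM<-LM/2$. These terms sum to at most $\Pr(S<-LM/2)$. Since $M\Pr(S\equiv r)=1$,

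$$
\pi(r)\ge\Pr(-LM/2\le S\le0)\ge\tfrac12\Pr(|S|\le LM/2).
$$

Chebyshev's inequality gives $\Pr(|S|\le M\sqrt V)\ge11/12$. This range contains at most $3M\sqrt V$ integers, while $[-LM/2,LM/2]$ contains at least $LM$. By unimodality, $\Pr(|S|\le LM/2)\ge\frac{11}{36}\min\{1,L/\sqrt V\}$, which proves (7).

By (3), $S\in\mathcal F_1$ always implies $j(S/M)=1$. The right-hand side of (6) is thus at least

$$
\frac{|\mathcal F_1|}M+\frac{|\mathcal F_2|}{7M}\min\{1,L/\sqrt V\}.
$$

Both $|\mathcal F_1|/M$ and $|\mathcal F_2|/M$ tend to $\alpha$ as $M\to\infty$. For large $M$, the last display is at least $\alpha+\frac\alpha8\min\{1,L/\sqrt V\}$. Since $L=2^{K-5}$ and $\Pr(\Omega_n^C)\to0$, part (c) follows. $\square$

### Coverage and sensitivity

Let $\phi_k=\mathbf 1_{\{Y\notin\mathcal C_k\}}$. Define $u(\mathbf w)=\mathbf e_k$ if $w_k>1/2$, and $u(\mathbf w)=2\mathbf w$ if no coordinate exceeds $1/2$. The voting rule implies

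$$
\mathbf 1_{\{Y\notin\mathcal C_{\rm comb}\}}\le\sum_ku_k(\widehat{\mathbf w}_n)\phi_k,\qquad\|u(\widehat{\mathbf w}_n)\|_1=1+\mathbf 1_{\Omega_n^C}. \tag{8}
$$

**Lemma A.2.** *Assume B0. Let $U\in[0,2]^K$ be a function of the folds, regarded as multisets of observations, and let $g(\mathcal D_n)$ be its average over the random partition. Then*

$$
\mathbb E\sum_kU_k\phi_k\le\alpha\,\mathbb E\|U\|_1+\tfrac12\mathbb E\|g(\mathcal D_n)-g(\mathcal D_n')\|_1 .
$$

*Proof.* The function $g$ is symmetric. Fix $k$. For $i\le n+1$, let $g^i$ be the value of $g_k$ on the $n$ points other than $Z_i$. Let $\phi^i$ indicate that the conformal set of learner $k$ built from those points misses $Z_i$.

All the $\phi^i$ are computed from the same $n+1$ scores. A missed point has at least $\lceil(1-\alpha)(n+1)\rceil$ scores strictly below its own, so $\sum_i\phi^i\le\alpha(n+1)$. Let $\bar g$ be the average of the $g^i$. Exchangeability gives $\mathbb E(\bar g\phi^{n+1})\le\alpha\,\mathbb E\bar g=\alpha\,\mathbb EU_k$. Since $\phi_k$ does not depend on the folds,

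$$
\mathbb E(U_k\phi_k)=\mathbb E(g^{n+1}\phi^{n+1})\le\alpha\,\mathbb EU_k+\mathbb E(g^{n+1}-\bar g)_+ .
$$

By convexity and exchangeability, the last term is at most $\mathbb E(g^{n+1}-g^1)_+=\frac12\mathbb E|g^{n+1}-g^1|$. Sum over $k$. $\square$

We use the main theorem of OpenAI (2026). If $\Pi$ is a real multilinear polynomial on $\{-1,1\}^N$ of degree at most $D$, with $1\le D\le N$, then

$$
\frac1N\sum_{j=1}^N\Pr\{\operatorname{sgn}\Pi(\omega)\ne\operatorname{sgn}\Pi(\omega^{(j)})\}\le\frac{8D}{\sqrt N}. \tag{9}
$$

Here $\omega$ is uniform, $\omega^{(j)}$ has coordinate $j$ reversed, and $\operatorname{sgn}(0)=1$. The inequality is trivial for $D>N$. Applying it to $-\Pi$ gives the same bound for $\mathbf 1_{\{\Pi>0\}}$.

**Lemma A.3.** *Let $G(\omega)$, $\omega\in\{-1,1\}^N$, be positive semidefinite $K\times K$ matrices whose entries are polynomials of degree at most $d$, with $d\ge1$. Let $\mathbf w(\omega)$ be the minimizer of $\mathbf w^\top G(\omega)\mathbf w$ over $\Delta^{K-1}$ with smallest Euclidean norm. For independent uniform $\omega$ and $j$,*

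$$
\mathbb E\big\|u\{\mathbf w(\omega)\}-u\{\mathbf w(\omega^{(j)})\}\big\|_1\le\frac{40dK^22^K}{\sqrt N}.
$$

*Proof.* First suppose every $G(\omega)$ is positive definite. For $k\in A\subseteq\{1,\dots,K\}$, let $\Pi_{A,k}=\{\operatorname{adj}(G_{AA})\mathbf 1\}_k$. There are $K2^{K-1}$ such polynomials, each of degree at most $dK$ in $\omega$.

By the Karush–Kuhn–Tucker conditions, the minimizer has support $A$ exactly when $G_{AA}^{-1}\mathbf 1$ has positive entries and $G_{lA}G_{AA}^{-1}\mathbf 1\ge1$ for all $l\notin A$. Block inversion shows that $\Pi_{A\cup\{l\},l}$ is a positive multiple of $1-G_{lA}G_{AA}^{-1}\mathbf 1$. The indicators $\mathbf 1_{\{\Pi_{A,k}>0\}}$ therefore determine the support. When the support is $A$ and $k\in A$,

$$
w_k>t\quad\Longleftrightarrow\quad\Pi_{A,k}-t\sum_{l\in A}\Pi_{A,l}>0 .
$$

Write $\mathbf w$ and $\mathbf w'$ for the minimizers at $\omega$ and $\omega^{(j)}$. Let $\mathcal E$ be the event that their supports agree, and put $\delta=K2^{K-1}\cdot8dK/\sqrt N$. By (9) and a union bound over $(A,k)$, we have $\Pr(\mathcal E^C)\le\delta$ and, for each $t\in(0,1)$,

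$$
\sum_k\Pr\big(\mathcal E,\ \mathbf 1_{\{w_k>t\}}\ne\mathbf 1_{\{w_k'>t\}}\big)\le\delta .
$$

Integrating over $t$ gives $\mathbb E(\|\mathbf w-\mathbf w'\|_1\mathbf 1_{\mathcal E})\le\delta$. The distance $\|u(\mathbf w)-u(\mathbf w')\|_1$ is at most $4$. It is at most $2\|\mathbf w-\mathbf w'\|_1$ if no coordinate crosses $1/2$. Its expectation is thus at most $4\delta+4\delta+2\delta$, which is the stated bound.

In general, replace $G$ by $G+\epsilon I$. The minimizers converge to those of smallest norm as $\epsilon\downarrow0$. To pass to the limit, first raise the threshold in the definition of $u$ to some $t\in(1/2,1)$ such that none of the finitely many values $w_k(\omega)$ lies in $(1/2,t]$. This changes neither the preceding argument nor the values $u\{\mathbf w(\omega)\}$, and it makes $u$ continuous at each $\mathbf w(\omega)$. $\square$

### Proof of Theorem 3.2

Define all held-out predictions through the functions $\Phi_k$ of B1. In Lemma A.2, take $U=u(\widehat{\mathbf w}_n)$ for part (a) and $U=\mathbf e_{\widehat k}$ for part (b). In view of (8), it suffices to bound

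$$
\beta=\tfrac12\mathbb E\|g(\mathcal D_n)-g(\mathcal D_n')\|_1 .
$$

Let $\sigma\in\{-1,0,1\}^K$ be the coordinatewise sign of $g(\mathcal D_n)-g(\mathcal D_n')$, with value zero at zero. It depends on the two exchanged observations and on the multiset of the others. It changes sign when the two are swapped. Hence

$$
\beta=\mathbb E\{\sigma^\top g(\mathcal D_n)\}=\mathbb E(\sigma^\top U),\qquad|\sigma^\top U|\le2. \tag{10}
$$

Replacing one observation ordinarily alters $V-1$ fits. We construct a nearly equivalent experiment in which it alters only one.

**A cube of samples.** Draw $Z_j^+$ and $Z_j^-$ independently from $P$, for $1\le j\le V$. For each ordered pair $j\ne v$ and each sign $s$, independently draw $W_{jv}^s$ from $P$ conditioned on having the same value of $\kappa$ as $Z_j^s$. Give each fold $m_0=m-2V+1$ further independent draws from $P$, called fillers. For $\omega\in\{-1,1\}^V$, complete the folds by the following rules.

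- Place $Z_j^{\omega_j}$ in fold $j$ and omit $Z_j^{-\omega_j}$.
- For $v\ne j$, place $W_{jv}^{\omega_j}$ in fold $v$ and $W_{jv}^{-\omega_j}$ in fold $j$.

Each fold then has $m$ points. Reversing $\omega_j$ replaces one observation in the pooled sample and moves some others between folds.

Consider the training sample for fold $v$, and fix $j\ne v$. Its only members that depend on $\omega_j$ are $Z_j^{\omega_j}$ and $W_{jv}^{-\omega_j}$. Their $\kappa$-values form the multiset $\{\kappa(Z_j^+),\kappa(Z_j^-)\}$ for either sign of $\omega_j$. The prediction functions used on fold $v$ thus depend on $\omega$ only through $\omega_v$.

Each held-out point depends on at most one coordinate of $\omega$. Every entry of $G_n(\omega)$ is therefore a sum of functions of two coordinates, and so has degree at most two.

Choose $\omega$ and $j$ uniformly, and take $Z_j^{\omega_j}$ and $Z_j^{-\omega_j}$ as the exchanged observations. Write $\mathbb E^*$ for expectation in this experiment. Reversing $\omega_j$ reverses $\sigma$, so

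$$
\mathbb E^*(\sigma^\top U)=\tfrac12\mathbb E^*\big[\sigma^\top\{U(\omega)-U(\omega^{(j)})\}\big]\le\tfrac12\mathbb E^*\|U(\omega)-U(\omega^{(j)})\|_1. \tag{11}
$$

In part (a), Lemma A.3 with $d=2$ and $N=V$, applied conditionally on all the draws, bounds (11) by $40K^22^K/\sqrt V$. In part (b), $\widehat k$ is determined by $\binom K2$ comparisons of diagonal entries of $G_n(\omega)$. Inequality (9) then bounds (11) by $\binom K2\cdot16/\sqrt V\le8K^2/\sqrt V$.

**Comparison with the actual sample.** The quantity $\sigma^\top U$ is determined by the following record: the index $j$, the two exchanged observations, and the folds as multisets after removing the first of these observations from fold $j$. In the actual experiment, $j$ is the fold containing $Z_1$. It is uniform, and all points in the record are i.i.d. and independent of it.

In the constructed experiment, condition on $j$, $\omega$, $Z_j^\pm$ and all the values $\kappa(Z_l^\pm)$. The remaining non-filler points number at most $2V^2$. They are independent, and each has law $P$ conditioned on a known level set of $\kappa$.

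Take one such point, and let its level set have probability $\mu$. Consider the multiset formed by this point and the $m_0$ fillers in its fold. Relative to a multiset of $m_0+1$ i.i.d. draws, it has density $C/\{(m_0+1)\mu\}$, where $C$ counts the points in the level set. Under the i.i.d. law, $C$ is binomial with parameters $m_0+1$ and $\mu$. Since $m_0+1\ge m/2$, the total variation distance is

$$
\frac12\mathbb E\Big|\frac C{(m_0+1)\mu}-1\Big|\le\frac1{2\sqrt{(m_0+1)\mu}}\le\frac1{\sqrt{m\mu}} .
$$

It is also at most one. Replace these points by independent draws from $P$, one at a time, and average over the conditioning. Each $\mu$ is distributed as $\mu(Z_1)$, so the two records are within total variation distance $2V^2\rho_m$. By (10), $\beta\le\mathbb E^*(\sigma^\top U)+8V^2\rho_m$. This proves both parts. $\square$

### Proof of Theorem 3.3

**Part (a).** Let $J=\lfloor1/\alpha\rfloor+1$, and fix an odd prime $M>J$ such that $|\mathcal R_j|<\alpha M$ for every $j$. Put $p=\min\{K_n-J-1,\lceil\log_2n\rceil\}$. Then $L=2^{p-2}$ satisfies $L/\sqrt n\to\infty$. We construct $J+p+1$ learners for large $n$, and fill any remaining places with copies of learner $J+1$. Merging the weights of the copies turns any minimizer into a minimizer for the smaller library, with the same first $J$ coordinates.

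Choose disjoint sets $\mathcal X_1,\dots,\mathcal X_{p+2}$ of probability $n^{-3/4}$ each, and let $\mathcal X_0$ be the rest of the covariate space. Let $h$ vanish outside $\mathcal X_0$, with $h(X)$ uniform on $\{-(M-1)/2,\dots,(M-1)/2\}$ given $X\in\mathcal X_0$. Let $\nu_l$ count the sample covariates in $\mathcal X_l$, and put

$$
H=\sum_{i=1}^nh(X_i),\qquad\widehat\tau=\frac{nH}{M\nu_0}.
$$

All $\nu_l$ are positive with probability tending to one. Moreover, $H=O_p(\sqrt n)$ and $n-\nu_0=O_p(n^{1/4}\log n)$, so $\widehat\tau=H/M+o_p(1)$. The quantity $2\operatorname{dist}(H/M,\mathbb Z)$ lies in a fixed finite set that avoids $1/J,\dots,(J-1)/J$. By (2), with probability tending to one,

$$
\widehat\tau\text{ is regular}\qquad\text{and}\qquad H\in\mathcal R_{j(\widehat\tau)}. \tag{12}
$$

Apply Lemma A.1 with $\mathcal N=\{1,\dots,n\}^{p+3}$ and with $\mathcal T$ the finite set of regular values that $\widehat\tau$ can take. With $\psi_k$ as in (4), define

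$$
f_k(x)=a\,\psi_k\{x;nh(x)/M\},
$$

where $a>0$ is chosen below. The average of $nh(X_i)/M$ over the sample points in $\mathcal X_0$ is $\widehat\tau$. Hence $a^{-2}\sum_i\{\sum_kw_kf_k(X_i)\}^2$ equals $Q_{\widehat\tau,\nu}(\mathbf w)$ plus a term free of $\mathbf w$.

Choose $b_n$ such that $\max_{i\le n+1}|Y_i|\le b_n$ with probability tending to one. Take $a$ so large that, on this event, $na^{-2}R_n(\mathbf w)$ differs from the preceding sum by less than $\gamma/2$, uniformly in $\mathbf w$. This is possible because the functions $f_k/a$ are bounded. Learner $j(\widehat\tau)$ is then dominant with probability tending to one.

It remains to specify the predictions at training covariates. Let learner $k\le J$ mark a covariate $x$ of its training sample $\mathcal D$ if $H(\mathcal D)-h(x)\in\mathcal R_k$. Put $B=b_n+\max_k\|f_k\|_\infty$. Learner $k$ predicts $f_k(x)+2B+1$ at marked covariates and $f_k(x)$ elsewhere. The other learners mark nothing. Conditions B0 and B2 hold.

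The empirical frequency of each value of $h$ tends to $1/M$. On the augmented sample, learner $j$ therefore marks a proportion $|\mathcal R_j|/M+o_p(1)$ of the training points. With probability tending to one, its conformal threshold is at most $B$, while every marked score exceeds $B$. The test point is marked exactly when $H\in\mathcal R_j$. By (12), the dominant learner misses it with probability tending to one.

Finally, given $\mathcal D_n$, the sum $H(\mathcal D_n')$ is within $o(1)$ of uniform modulo $M$ in total variation. The probability that it belongs to the same set $\mathcal R_j$ as $H$ is at most $\alpha+o(1)$. Applying (12) to both samples gives $\liminf_n\Pr(\Xi_n)\ge1-\alpha$.

**Part (b).** Under B2, $U=u(\widehat{\mathbf w}_n)$ does not depend on the folds, so $g=U$ in Lemma A.2. Draw $Z_i^+$ and $Z_i^-$ independently from $P$, for $1\le i\le n$, and consider the samples $(Z_i^{\omega_i})_{i\le n}$. Their Gram matrices have degree one in $\omega$. For uniform $\omega$ and $j$, the samples at $\omega$ and $\omega^{(j)}$ have the law of $(\mathcal D_n,\mathcal D_n')$, up to ordering. Lemma A.3 gives

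$$
\mathbb E\|g(\mathcal D_n)-g(\mathcal D_n')\|_1\le\frac{40K^22^K}{\sqrt n}.
$$

The bound on $\Gamma_n$ follows from (8) and Lemma A.2. The norm is at least one on $\Xi_n$, which gives the bound on $\Pr(\Xi_n)$. $\square$
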